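\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sy}{\mathbf{S}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{Universal Dynamics on the Boundary of the Region of Attraction of the Stochastic Linear Quadratic Value Iteration Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value iteration (VI) for continuous-time stochastic linear quadratic (SLQ) control discretizes a Riccati flow. This paper asks what the flow does on the boundary of the region of attraction of the optimal value matrix. First, the region is shown to be the interior of the convex set of initial matrices with global solutions. Then, every polynomial flow on a sphere is embedded exactly in the boundary of the region for some SLQ problem with one input, one Brownian motion, positive definite weights and a sufficiently large state dimension. In particular, the flow can be chaotic. Next, for one fixed problem with rational data and two inputs, membership of a rational matrix in the closure of the region is shown to be undecidable. Finally, a two-state example shows that the region need not be semialgebraic.
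\end{abstract}

\section{INTRODUCTION}

Since the work of Wonham \cite{Wonham}, the infinite-horizon SLQ problem has been solved through a stochastic algebraic Riccati equation (SARE). Wang and Zhang \cite{WZ}, extending Bian and Jiang \cite{BJ}, compute its stabilizing solution $P^*$ from data by VI. Their iteration is an Euler scheme, with resets, for a forward Riccati equation, which we call the VI flow. Their proof introduces the region of attraction $R_A$ of $P^*$ and uses the fact that it contains the positive semidefinite cone. It is natural to ask where $R_A$ ends, and what the flow does there.

Without noise the answer is classical (Willems \cite{Willems}, Shayman \cite{Shayman}). For a controllable and observable system, $R_A=\{M:M>P^-\}$, where $P^-$ is the minimal solution of the algebraic equation. The flow is induced by a linear flow on a Grassmannian, so its recurrent motions are at worst quasi-periodic. With noise, solvability and convergence were studied by Ait Rami et al. \cite{Rami} and Dragan et al. \cite{Dragan}. Gaubert and Qu \cite{GQ} proved that, for positive definite weights, the flow contracts Thompson's metric on the positive definite cone. Sun, Li and Yong \cite{SLY} characterized solvability on a fixed horizon by uniform convexity of the cost. We know of no earlier result on the complexity of the dynamics on $\partial R_A$.

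Universality is known for other classes of equations. Smale \cite{Smale} placed arbitrary dynamics on an invariant hypersurface of a competitive system. Tao \cite{Tao} embedded flows in potential wells, and Torres de Lizaur \cite{TdL} embedded polynomial flows on spheres in the Euler equations. Cardona, Miranda and Peralta-Salas \cite{CMP} deduced undecidability for the latter. Gra\c{c}a, Buescu and Campagnolo \cite{GBC} proved that blow-up of general polynomial equations is undecidable, and Gra\c{c}a and Zhong \cite{GZ} found an analytic system with a noncomputable basin. These results do not apply to the VI flow, whose form is rigid. With one input and no control-dependent noise, its only nonlinearity is a semidefinite term of rank one.

In this work we show that the single noise term $C^TPC$ is nevertheless enough. There are two main results: (1) every polynomial flow on a sphere occurs on $\partial R_A$ for some single-input problem, and it can be read directly from the feedback gain; (2) for one fixed two-input problem, no algorithm decides from a rational initial matrix whether the flow converges to a solution of the SARE or blows up. Both results concern the flow rather than its discretization, and both use large state dimensions. The second concerns the closure of $R_A$. We do not settle whether membership in the open set $R_A$ is decidable.

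Section 2 formulates the problem and describes $R_A$. Section 3 proves the embedding theorem, and Section 4 proves undecidability. Section 5 computes part of $\partial R_A$ in an example, and Section 6 concludes.

\head{Notations.} $\Sy^n$ is the space of real symmetric $n\times n$ matrices with the semidefinite order, and $|\cdot|$ is the Euclidean norm. $\Sigma$ is the unit sphere of $\mathbb R^d$. A matrix or polynomial is called rational if its entries or coefficients are rational numbers. For a bounded continuous function $g$ on $\mathbb R$, $\mathcal Jg$ is the unique bounded solution of $\dot z=-z+g$. Thus
\[
(\mathcal J^rg)(t)=\int_0^\infty e^{-\tau}\frac{\tau^{r-1}}{(r-1)!}\,g(t-\tau)\,d\tau .
\]

\section{PROBLEM FORMULATION AND SOME PRELIMINARIES}

Let $w$ be a scalar Brownian motion. The system and the cost are
\begin{equation}\label{sys}
dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\qquad
J=\mathbb E\int_0^\infty(x^TQx+u^TRu)\,dt,
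\end{equation}
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For a gain $K$, put
\[
\mathcal L_K(P)=(A+BK)^TP+P(A+BK)+(C+DK)^TP(C+DK).
\]
Recall that $u=Kx$ is mean-square stabilizing if and only if $\mathcal L_K$ is Hurwitz. This holds if and only if $\mathcal L_K(X)<0$ for some $X>0$.

\head{Assumption 1} System (\ref{sys}) is mean-square stabilizable, $R>0$, $Q\ge0$, and $[A,C|Q]$ is exactly observable. (The last condition holds if $Q>0$.)

\medskip
On $\mathscr P=\{P\in\Sy^n:R+D^TPD>0\}$, define
\begin{align*}
K(P)&=-(R+D^TPD)^{-1}(B^TP+D^TPC),\\
\mathcal R(P)&=A^TP+PA+C^TPC+Q+(PB+C^TPD)K(P).
\end{align*}
Completion of squares gives
\begin{equation}\label{min}
\mathcal R(P)\le\mathcal L_K(P)+Q+K^TRK,\quad\text{with equality for }K=K(P).
\end{equation}
Hence $\mathcal R$ is concave. Under Assumption 1, the SARE $\mathcal R(P)=0$ has a unique solution $P^*$ for which $K^*=K(P^*)$ is stabilizing, and $K^*$ is optimal (Ait Rami et al. \cite{Rami}, Zhang and Chen \cite{ZC}). The VI flow is
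\begin{equation}\label{flow}
\dot P=\mathcal R(P),\qquad P(0)=M\in\mathscr P .
\end{equation}
We write $P(t;M)$ for its maximal solution in $\mathscr P$.

\head{Definition 1} $\mathcal G$ is the set of $M$ for which $P(t;M)$ exists for all $t\ge0$. The region of attraction is $R_A=\{M\in\mathcal G:P(t;M)\to P^*\}$.

\head{Problem (B)} Which dynamics can (\ref{flow}) have on $\partial R_A$, and is there an effective description of $\overline{R_A}$?

\medskip
The following result is proved by standard LQ arguments. It shows that every global solution that does not tend to $P^*$ lies on $\partial R_A$.

\head{Theorem 1} Let Assumption 1 hold. Then $\mathcal G$ is convex and $R_A=\operatorname{int}\mathcal G$, so $\mathcal G\setminus R_A\subset\partial R_A$. If $D=0$, then $\mathcal G=\overline{R_A}$.

\head{Proof} For continuous $K(\cdot)$, the equation $\dot Y=\mathcal L_{K(t)}(Y)$ preserves positive semidefiniteness. By (\ref{min}) with $K=K^*$,
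\begin{equation}\label{upper}
P(t;M)\le P^*+e^{t\mathcal L_{K^*}}(M-P^*)
\end{equation}
as long as the solution exists. Let $S(t)$ be a convex combination of two global solutions, and let $P=P(\cdot\,;S(0))$. Concavity gives $\dot S\le\mathcal R(S)$. Then (\ref{min}) gives $\dot P-\dot S\ge\mathcal L_{K(P)}(P-S)$, and so $P\ge S$. Together with (\ref{upper}), this keeps $P$ in a compact subset of $\mathscr P$ on bounded intervals. Thus $\mathcal G$ is convex.

The derivative of $\mathcal R$ at $P^*$ is the Hurwitz operator $\mathcal L_{K^*}$. So $R_A$ is open and $R_A\subset\operatorname{int}\mathcal G$.

For the converse, write $u=K^*x+v$ and $\|v\|^2=\mathbb E\int_0^Tv^T(R+D^TP^*D)v\,dt$. Decompose $x(T)=\zeta+\eta$, where $\zeta$ is the response to $x(0)=x_0$ and $\eta$ is the response to $v$. It\^o's formula with a Lyapunov matrix of $\mathcal L_{K^*}$ gives constants $c,\lambda>0$, independent of $T$, such that
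\begin{equation}\label{stab}
\mathbb E|\zeta|^2\le ce^{-\lambda T}|x_0|^2,\qquad \mathbb E|\eta|^2\le c\|v\|^2 .
\end{equation}
Let $M\in\mathcal G$, and consider the cost on $[0,T]$ with terminal weight $M$. Completing squares once with $P(T-t;M)$ and once with $P^*$ gives
\begin{equation}\label{value}
x_0^T(P(T;M)-P^*)x_0=\min_v\big\{\|v\|^2-\mathbb E[(\zeta+\eta)^T(P^*-M)(\zeta+\eta)]\big\}.
\end{equation}
Taking $x_0=0$, we obtain
\begin{equation}\label{gain}
\mathbb E[\eta^T(P^*-M)\eta]\le\|v\|^2\qquad(M\in\mathcal G).
\end{equation}
If $M\in\operatorname{int}\mathcal G$, then $P^*-(P^*-M)/\theta\in\mathcal G$ for some $\theta\in(0,1)$. So (\ref{gain}) holds with $\theta\|v\|^2$ on the right. By (\ref{stab}) and Young's inequality, the minimum in (\ref{value}) is at least $-c'e^{-\lambda T}|x_0|^2$. With (\ref{upper}), this gives $M\in R_A$. Since a convex set with nonempty interior lies in the closure of its interior, $\mathcal G\subset\overline{R_A}$.

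Finally, let $D=0$ and let $M$ range over a bounded subset of $\mathcal G$. By (\ref{upper}), $Y(t)=c_1I+P^*-P(t;M)\ge0$ for a uniform constant $c_1$. Each column of $B$ lies in the controllable subspace of $(A+BK^*,B)$, so it equals $\mathbb E\eta$ for $T=1$ and some deterministic $v$. Apply (\ref{gain}) to $P(t;M)\in\mathcal G$ and use Jensen's inequality. This bounds $\tr(B^TYB)$ uniformly. Since $\tr(B^TY^2B)\le\tr Y\,\tr(B^TYB)$, equation (\ref{flow}) yields $\tr\dot Y\le c_2(1+\tr Y)$. The solutions are therefore uniformly bounded on bounded intervals. By continuous dependence, $\mathcal G$ is closed. \done

\section{UNIVERSALITY OF THE VI FLOW ON THE BOUNDARY}

In this section we answer the first part of Problem (B).

\head{Theorem 2} Let $f$ be a polynomial vector field on $\mathbb R^d$ that is tangent to $\Sigma$, and let $\phi_t$ be its flow on $\Sigma$. There are an integer $n$, a problem (\ref{sys}) with
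\[
m=1,\qquad D=0,\qquad R=1,\qquad Q>0,
\]
which is mean-square stable for $u=0$, and a continuous injective map $\Psi:\Sigma\to\partial R_A$ such that
\[
P(t;\Psi(\xi))=\Psi(\phi_t\xi)\qquad(\xi\in\Sigma,\ t\ge0).
\]
Moreover, $d$ fixed entries of $K^*-K(\Psi(\xi))$ are $\xi_1,\dots,\xi_d$.

\medskip
The gain will store the monomials of $\xi$ up to some degree $k$. The Riccati nonlinearity forms their products, and the noise feeds linear combinations of these products back into the gain. Such a feedback is a sum of many terms $G_i^TWG_i$, and each term would normally need its own Brownian motion.

Before proving Theorem 2, we show that one Brownian motion suffices, at the price of a filter $\mathcal J^r$. Inverting the filter raises degrees. It is therefore essential that $r$ grows only logarithmically with the number of terms.

\head{Lemma 1} Let $h\ge2$, $q=h+1$ and $r=3h+1$. Let $\Phi(W)=\sum_{i=1}^{L}G_i^TWG_i$, where $G_i\in\mathbb R^{\ell\times n_0}$ and $L\le\binom{2h}{h}-3$. There are nilpotent matrices $A_1,\dots,A_q$ and matrices $C_0,C_1$ with the following property. For every bounded continuous $W:\mathbb R\to\Sy^\ell$, the unique bounded solution of
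\begin{equation}\label{chain}
\begin{split}
\dot P_1&=-P_1+A_1^TP_1+P_1A_1+C_1^TWC_1,\\
\dot P_j&=-P_j+A_j^TP_j+P_jA_j+P_{j-1},\qquad 2\le j\le q,
\end{split}
\end{equation}
satisfies $C_0^TP_qC_0=\mathcal J^r\Phi(W)$. If the $G_i$ are rational, all these matrices can be taken rational.

\head{Proof} Write $\tau=(\tau_1,\dots,\tau_q)$ and $\bar\tau=\tau_1+\dots+\tau_q$. The homogeneous polynomials of degree $h$ in $\tau$ form a space of dimension $\binom{2h}{h}$. In this space choose $\chi_1,\dots,\chi_L$ orthonormal for
\[
\langle\chi,\chi'\rangle=\int_{[0,\infty)^q}e^{-\bar\tau}\chi(\tau)\chi'(\tau)\,d\tau .
\]
They can be taken rational. Indeed, the inner product is rational on monomials, and a positive definite rational quadratic form in at least four variables represents $1$ over $\mathbb Q$ (Serre \cite[Chapter IV]{Serre}). Apply this fact repeatedly to orthogonal complements.

Let $\mathcal V$ be the space of $\mathbb R^\ell$-valued polynomials of degree at most $h$ in $\tau$, with the monomial basis. On $\mathcal V$, let $A_j=\partial/\partial\tau_j$. Let $C_1:\mathcal V\to\mathbb R^\ell$ be evaluation at $0$, and let $C_0x=\sum_i\chi_i(\cdot)G_ix\in\mathcal V$. The $A_j$ are nilpotent and generate translations, so
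\[
\Gamma(\tau):=C_1e^{\tau_1A_1}\cdots e^{\tau_qA_q}C_0=\sum_i\chi_i(\tau)G_i .
\]
Variation of constants in (\ref{chain}) gives
\[
C_0^TP_q(t)C_0=\int_{[0,\infty)^q}e^{-\bar\tau}\,\Gamma(\tau)^TW(t-\bar\tau)\Gamma(\tau)\,d\tau .
\]
By homogeneity, the image of the measure $e^{-\bar\tau}\chi_i\chi_{i'}\,d\tau$ under $\tau\mapsto\bar\tau$ is a multiple of $e^{-\bar\tau}\bar\tau^{2h+q-1}d\bar\tau$. Its total mass is $\langle\chi_i,\chi_{i'}\rangle$. Since $2h+q=r$, the integral equals $\sum_iG_i^T(\mathcal J^rW)G_i$. \done

\head{Proof of Theorem 2} \emph{Step 1: polynomial identities.} Let $\delta\ge1$ bound the degree of $f$. For an integer $h$, put
\[
r=3h+1,\qquad k=(r+2)\delta,\qquad \ell=\binom{k+d}{d}.
\]
Since $\ell$ grows polynomially in $h$, we can fix $h$ such that
\begin{equation}\label{count}
4\ell(\ell+2)\le\binom{2h}{h}-3 .
\end{equation}
Let $y(\xi)\in\mathbb R^\ell$ list the monomials of degree at most $k$, beginning with $\xi_1,\dots,\xi_d$. Expanding $(k+1)^{-1}\sum_{j=0}^k|\xi|^{2j}$ gives a rational diagonal matrix $\Lambda>0$ with $y^T\Lambda y=1$ on $\Sigma$. Put
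\[
\beta=\frac1{2\tr\Lambda},\qquad V(\xi)=y(\xi)y(\xi)^T+2\beta I .
\]
Then $\tr(\Lambda V)=2$ on $\Sigma$.

Every polynomial $\psi$ of degree at most $2k$ equals $\tr(NV)$ on $\Sigma$ for some $N\in\Sy^\ell$. To see this, write $\psi=y^TN'y$ with $N'\in\Sy^\ell$, and take $N=N'-\beta(\tr N')\Lambda$.

Define $\mathcal T\psi=\psi+f^T\nabla\psi$. Along every orbit in $\Sigma$, we have $\mathcal T=1+d/dt$ and hence $\mathcal J\mathcal T\psi=\psi$. The degree of $\mathcal T^{r+2}y_i$ is at most $k+(r+2)\delta=2k$. So there are $N_1,\dots,N_\ell\in\Sy^\ell$ with
\begin{equation}\label{N}
\tr(N_iV)=-\mathcal T^{r+2}y_i\quad\text{on }\Sigma .
\end{equation}

\emph{Step 2: the feedback map.} For an integer $\nu>1$, put $\alpha=(\nu^2-1)/8$ and
\[
\Xi=\begin{bmatrix}
\alpha\Lambda&N_1&\cdots&N_\ell\\
N_1&\beta\Lambda&&0\\
\vdots&&\ddots&\\
N_\ell&0&&\beta\Lambda
\end{bmatrix}.
\]
The $N_i$ do not depend on $\nu$, so we can fix $\nu$ large enough that $\Xi>0$. Define $\Phi(W)_{ij}=\tr(\Xi_{ij}W)$, where $\Xi_{ij}$ are the blocks of $\Xi$. That is,
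\begin{equation}\label{Phi}
\Phi(W)=\begin{bmatrix}\alpha\tr(\Lambda W)&N(W)^T\\ N(W)&\beta\tr(\Lambda W)I_\ell\end{bmatrix},
\qquad N(W)_i=\tr(N_iW).
\end{equation}
As in Choi \cite{Choi}, write $\Xi=\sum_ig_ig_i^T$ with $\ell(\ell+1)$ terms, and cut $g_i$ into the columns of a matrix $G_i\in\mathbb R^{\ell\times(1+\ell)}$. Then $\Phi(W)=\sum_iG_i^TWG_i$. By (\ref{count}), Lemma 1 applies.

\emph{Step 3: the optimal closed loop.} The state is $x=(x^0,x^1,\dots,x^q)$, with $x^0\in\mathbb R^m\times\mathbb R^\ell$ and $x^j\in\mathcal V$ for $j\ge1$. Here $m=1$; we keep the letter $m$ for use in Section 4. Let $B=[I_m\ \ 0]^T$ and
\begin{align*}
A_*&=\diag\big(-\tfrac\nu2I_m,\,-\tfrac12I_\ell,\,A_1-\tfrac12I,\dots,A_q-\tfrac12I\big),\\
Cx&=\big((0,C_1x^1),\,x^2,\dots,x^q,\,C_0x^0\big).
\end{align*}
Put $\mathcal L(X)=A_*^TX+XA_*+C^TXC$. If $X=\diag(X_0,\dots,X_q)$ and $W$ is the lower right $\ell\times\ell$ block of $X_0$, then
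\begin{equation}\label{blocks}
C^TXC=\diag(C_0^TX_qC_0,\ C_1^TWC_1,\ X_1,\dots,X_{q-1}).
\end{equation}

We claim that $\mathcal L$ is Hurwitz. Take $X_0=\diag(cI_m,I_\ell)$. Let $X_1,\dots,X_q>0$ be the constant solution of (\ref{chain}) with $W=I$ and with $\varepsilon I$ added to each right-hand side. The last $q$ diagonal blocks of $\mathcal L(X)$ equal $-\varepsilon I$. By Lemma 1, the first is
\[
-\diag(\nu cI_m,I_\ell)+\Phi(I)+O(\varepsilon).
\]
The lower right block of $\Phi(I)$ is $\frac12I_\ell$. So this matrix is negative definite for large $c$ and small $\varepsilon>0$, which proves the claim.

\emph{Step 4: the control problem.} Let $Y>0$ solve $\mathcal L(Y)=-I$. For rational $\epsilon>0$, put
\[
A=A_*+\epsilon BB^TY,\qquad Q=\epsilon I-\epsilon^2YBB^TY,\qquad R=I_m,\qquad D=0 .
\]
Fix $\epsilon$ so small that $Q>0$ and the uncontrolled system is mean-square stable. Direct expansion gives
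\begin{equation}\label{Delta}
\mathcal R(\epsilon Y+\Delta)=\mathcal L(\Delta)-\Delta BB^T\Delta .
\end{equation}
Since $A+BK(\epsilon Y)=A_*$, we have $P^*=\epsilon Y$.

\emph{Step 5: the invariant set.} Consider $P=P^*+\Delta$, where
\[
\Delta=\diag\left(\begin{bmatrix}p&y^T\\y&W\end{bmatrix},P_1,\dots,P_q\right),
\qquad C_0^TP_qC_0=\begin{bmatrix}F_p&F_y^T\\F_y&F_W\end{bmatrix}.
\]
By (\ref{blocks}) and (\ref{Delta}), $P$ solves (\ref{flow}) if and only if (\ref{chain}) holds and
\begin{equation}\label{main}
\begin{split}
\dot p&=-\nu p-p^2+F_p,\\
\dot y&=-\big(\tfrac{\nu+1}2+p\big)y+F_y,\\
\dot W&=-W-yy^T+F_W .
\end{split}
\end{equation}
Given an orbit $\xi(t)=\phi_t\xi$, $t\in\mathbb R$, take
\[
p=\tfrac{1-\nu}2,\qquad y=y(\xi(t)),\qquad W=-\mathcal JV(\xi(\cdot)),
\]
and let $P_1,\dots,P_q$ be the bounded solution of (\ref{chain}). Then $\tr(\Lambda W)=-2$. Lemma 1, (\ref{N}) and (\ref{Phi}) give
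\begin{equation}\label{F}
F_p=-2\alpha,\qquad F_y=\mathcal J^{r+1}\mathcal T^{r+2}y=\mathcal Ty,\qquad F_W=-2\beta I .
\end{equation}
Since $-\nu p-p^2=2\alpha$, $\frac{\nu+1}2+p=1$ and $\mathcal Ty=y+\dot y$, all three equations (\ref{main}) hold.

Let $\Psi(\xi)$ be the value of this solution at $t=0$. By construction, its value at time $t$ is $\Psi(\phi_t\xi)$. The map $\Psi$ is continuous by dominated convergence. Also
\[
K^*-K(\Psi(\xi))=B^T\Delta=(p,\ y(\xi)^T,\ 0).
\]
This proves the statement about the gain, and hence injectivity. The solution is global, and it does not tend to $P^*$ because $p$ is a nonzero constant. By Theorem 1, $\Psi(\xi)\in\partial R_A$. \done

\head{Corollary 1} For every polynomial vector field $g$ on $\mathbb R^{d-1}$, there is a problem as in Theorem 2 for which $\partial R_A$ contains a homeomorphic copy of the phase portrait of $\dot z=g(z)$, up to a change of time.

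\head{Proof} We use stereographic projection, as in \cite{CMP}. Put
\begin{equation}\label{stereo}
\omega=\frac2{1+|z|^2},\qquad \xi=(\xi',\xi_d)=(\omega z,\,1-\omega)\in\Sigma .
\end{equation}
For $c_0>0$ and $\kappa=\deg g+1$, the bounded field $\tilde g=c_0\omega^\kappa g(\xi'/\omega)$ is a polynomial in $\xi$. It has the same oriented orbits as $g$. In the coordinates $\xi$, the equation $\dot z=\tilde g$ reads
\[
\dot\xi'=\omega\tilde g-(\xi'^T\tilde g)\xi',\qquad \dot\xi_d=\omega\,\xi'^T\tilde g .
\]
This is a polynomial field tangent to $\Sigma$, so Theorem 2 applies. \done

\head{Remark 1.} In particular, $\partial R_A$ can contain the Lorenz attractor (Tucker \cite{Tucker}). It can also contain a suspended horseshoe, since horseshoes persist under $C^1$ approximation by polynomial fields. Thus the VI flow can have compact invariant sets of positive topological entropy.

\section{UNDECIDABILITY OF GLOBAL EXISTENCE FOR THE VI FLOW}

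In this section we use the construction above to answer the second part of Problem (B). By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is a polynomial $U$ with integer coefficients such that the set
\[
H=\{a\in\mathbb N:\ U(a,k_1,\dots,k_l)=0\text{ for some }k_1,\dots,k_l\in\mathbb Z\}
\]
is undecidable. Fix such a polynomial.

\head{Theorem 3} There are a problem (\ref{sys}) with rational data, $m=2$, $D=0$, $R=I$ and $Q>0$, which is mean-square stable for $u=0$, and a computable sequence of rational matrices $M_a\in\Sy^n$, such that:

(i) if $a\notin H$, then $M_a\in\partial R_A$, and $P(t;M_a)$ converges to a solution of the SARE other than $P^*$;

(ii) if $a\in H$, then $P(t;M_a)$ blows up in finite time, and $M_a\notin\overline{R_A}$.

\noindent Hence, for this problem, each of the following properties of a rational matrix $M$ is undecidable: $M\in\overline{R_A}$; the solution $P(\cdot\,;M)$ is global; it is bounded; it converges.

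\medskip
We need two lemmas. The first makes the initial matrices rational, and adds a scalar equation that can blow up.

\head{Lemma 2} Let the field $f$ of Theorem 2 be rational. There are a problem of the type in Theorem 3 and a polynomial map $\Psi_0:\mathbb R^d\to\Sy^n$ with rational coefficients such that the following holds for every $\xi\in\Sigma$, with $\xi(t)=\phi_t\xi$. The solution $P(t;\Psi_0(\xi))$ exists exactly as long as the solution of
\begin{equation}\label{sigma}
\dot\sigma=-\sigma^2+\xi_1(t),\qquad\sigma(0)=0 .
\end{equation}
If $\xi(t)$ and $\sigma(t)$ converge as $t\to\infty$, then $P(t;\Psi_0(\xi))$ converges to a solution of the SARE other than $P^*$.

\head{Proof} Repeat the proof of Theorem 2 with $m=2$. In Step 1, choose also $N_0$ such that
\[
\tr(N_0V)=-\mathcal T^{r+1}\big(\xi_1-\tfrac14\big)\quad\text{on }\Sigma .
\]
All the $N_i$ can be taken rational. In Step 2, replace $\Xi$ by $\diag(\alpha\Lambda+N_0,\Xi)$, which is positive definite for large $\nu$. By an $LDL^T$ factorization and Lagrange's four-square theorem, this matrix is a sum of at most $4\ell(\ell+2)$ terms $g_ig_i^T$ with rational $g_i$. By (\ref{count}), Lemma 1 applies. Steps 3 and 4 then give rational data.

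In Step 5, $\Delta$ has one more leading diagonal entry $\varrho$. The matrix $C_0^TP_qC_0$ has one more leading row and column, which vanish except for the diagonal entry
\[
F_\varrho=-2\alpha+\xi_1-\tfrac14=\xi_1-\tfrac{\nu^2}4 .
\]
The only new equation is $\dot\varrho=-\nu\varrho-\varrho^2+F_\varrho$, and $\varrho$ enters no other equation. For $\varrho=\sigma-\nu/2$, it becomes (\ref{sigma}).

It remains to make the initial value polynomial in $\xi$. The tuple $Z=(W,P_1,\dots,P_q)$ solves $\dot W=-W-V(\xi(t))$ and (\ref{chain}). Write this linear system as
\[
\dot Z=\mathcal AZ+\mathcal B(\xi(t)),\qquad \mathcal CZ=C_0^TP_qC_0 .
\]
Here $\mathcal A$ and $\mathcal C$ are rational matrices, $\mathcal A+I$ is nilpotent, and $\mathcal B$ is a polynomial with rational coefficients. Let $Z(\xi)$ be the value at $t=0$ of the solution that is bounded on $\mathbb R$. By (\ref{F}) and the formula for $F_\varrho$, the function $\mathcal CZ(\xi)$ on $\Sigma$ is a polynomial with rational coefficients. By induction the same holds for every $\mathcal C\mathcal A^jZ(\xi)$, because along orbits
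\[
\mathcal C\mathcal A^{j+1}Z=\frac d{dt}\big(\mathcal C\mathcal A^jZ\big)-\mathcal C\mathcal A^j\mathcal B .
\]
Let $\mathcal O$ be the observability matrix of $(\mathcal A,\mathcal C)$. Its pseudoinverse $\mathcal O^\dagger$ is rational. So $Z_0(\xi)=\mathcal O^\dagger\mathcal OZ(\xi)$ is a polynomial with rational coefficients, and $Z_0(\xi)-Z(\xi)$ is unobservable.

The solution of the linear system starting at $Z_0(\xi)$ therefore has the same output $\mathcal CZ$. Hence (\ref{main}) and the equation for $\varrho$ still hold. Define $\Psi_0(\xi)=P^*+\Delta$, where $\Delta$ has the entries $\varrho=-\nu/2$, $p=(1-\nu)/2$, $y(\xi)$ and $Z_0(\xi)$.

Along the resulting solution all entries except $\varrho$ are bounded. They converge if $\xi(t)$ does, because $\mathcal A$ is Hurwitz. A limit of (\ref{flow}) solves the SARE, and it differs from $P^*$ since $p\ne0$. \done

The second lemma adapts an argument of Richardson \cite{Rich}. We give the proof because we need a fixed equation with integer data.

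\head{Lemma 3} There are a polynomial field $g$ with integer coefficients and computable integer vectors $z^a$, $a\in\mathbb N$, with the following properties. The solution of $\dot z=g(z)$, $z(0)=z^a$, exists for all $t\ge0$, and $|z(t)|\to\infty$. If $a\notin H$, then $z_1(t)\ge1$ for all $t\ge0$. If $a\in H$, then $z_1(t)\le-2$ for some $t>0$.

\head{Proof} Let $b$ be the degree of $U$ in $k=(k_1,\dots,k_l)$, and let $\tilde U(a,v_0,v)=v_0^bU(a,v/v_0)$. For a positive integer $c$, define
\begin{gather*}
v_0(t)=2\int_0^t\operatorname{sech}\tau\,d\tau,\qquad v_j(t)=t\sin(e^{jt}-1)\quad(1\le j\le l),\\
E(t)=\tilde U(a,v_0(t),v(t))^2+e^t\sum_{j=1}^l\sin^2v_j(t)+ce^{-t},\qquad z_1=8E-3 .
\end{gather*}
Note that $0<\pi-v_0(t)\le4e^{-t}$. The functions
\[
\begin{gathered}
z_1,\ a,\ c,\ t,\ e^{t},\ e^{-t},\ \operatorname{sech}t,\ \tanh t,\ v_0,\\
\sin(e^{jt}-1),\ \cos(e^{jt}-1),\ \sin v_j,\ \cos v_j\qquad(1\le j\le l)
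\end{gathered}
\]
satisfy a fixed polynomial system with integer coefficients, and their initial values are integers. Let $z$ list them.

We first choose $c$. Suppose that $E(t)<\frac12$. Then $e^t>2c$, and there are integers $k_j$ with $|v_j(t)-\pi k_j|\le2e^{-t/2}$. The mean value theorem gives
\[
|\tilde U(a,v_0(t),v(t))-\pi^bU(a,k)|\le L_a(t+4)^be^{-t/2},
\]
where $L_a$ is computable from $a$. Choose $c$, computably in $a$, so that the right-hand side is at most $\frac14$ whenever $e^t>2c$. If $a\notin H$, then $|U(a,k)|\ge1$, so $E(t)\ge\frac9{16}$. This is a contradiction. Thus $E\ge\frac12$ and $z_1\ge1$ for all $t\ge0$.

Now let $U(a,k)=0$ with $k\in\mathbb Z^l$, and let $T$ be large. On any interval of length $2\pi e^{-jT}$ in $[T,\infty)$, the phase $e^{jt}$ advances by at least $2\pi$. So $v_j$ takes every value in $[-T,T]$ there. We can therefore choose $T=t_0\le t_1\le\dots\le t_l$ with
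\[
t_j-t_{j-1}\le2\pi e^{-jT},\qquad v_j(t_j)=\pi k_j .
\]
On $[T,T+1]$ we have $|\dot v_j|=O(Te^{jT})$, and $t_l-t_j=O(e^{-(j+1)T})$. Hence $v_j(t_l)=\pi k_j+O(Te^{-T})$ for every $j$. It follows that $E(t_l)=O(T^2e^{-T})$. So $z_1(t_l)\le-2$ for large $T$. \done

\head{Proof of Theorem 3} Apply the construction of Corollary 1 to the field $g$ of Lemma 3. Since $\omega^{\kappa-1}|g|$ is bounded, we can take $c_0$ rational and so small that $|\tilde g|\le\omega/20$. Apply Lemma 2 to the resulting field on $\Sigma$. Let $\xi^a$ be the image of $z^a$ under (\ref{stereo}), and put $M_a=\Psi_0(\xi^a)$. This matrix is rational and computable from $a$.

From now on, $z(t)$ denotes the solution of $\dot z=\tilde g$ starting at $z^a$. It traverses the whole forward orbit of Lemma 3. Thus $\xi(t)\to(0,\dots,0,1)$, and $\xi_1=\omega z_1$.

If $a\notin H$, then $\xi_1(t)>0$ and $\xi_1(t)\to0$. The solution of (\ref{sigma}) is then nonnegative and global, and it tends to $0$. Lemma 2 and Theorem 1 give (i).

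If $a\in H$, choose $t_*$ with $z_1(t_*)\le-2$. Let $\omega_*<1$ be the value of $\omega$ at that time. Since $|\nabla\log\omega|\le1$, on the unit ball centred at $z(t_*)$ we have
\[
z_1\le-1,\qquad \omega_*/3\le\omega\le3\omega_* .
\]
The orbit stays in this ball for a time at least $20/(3\omega_*)$. During that time,
\[
\dot\sigma\le-\sigma^2-\omega_*/3 .
\]
This inequality has no solution on an interval longer than $\pi\sqrt{3/\omega_*}$, and $\pi\sqrt{3/\omega_*}<6/\omega_*$. So $\sigma$ blows up. Lemma 2 and Theorem 1 give (ii). \done

\head{Remark 2.} The matrices $M_a$ are not positive semidefinite. This can be traded for an indefinite state weight. For $D=0$, $R=I$ and $S\in\Sy^n$, the function $P-S$ solves (\ref{flow}) with $(A,Q)$ replaced by $(A-BB^TS,\mathcal R(S))$. Take $S=M_a-I$. It follows that, for stabilizable rational systems with $R=I$ and arbitrary symmetric $Q$, no algorithm decides whether the VI flow starting at $I$ is global.

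\section{Numerical example}

The systems above are large, but noise changes the nature of $\partial R_A$ already for $n=2$. Let $D=0$, $R=1$ and
\[
A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},\quad
C=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
Q=\begin{bmatrix}1/2&0\\0&1\end{bmatrix}.
\]
Then $P^*=\diag(1,\frac12)$. Take $M=\diag(\mu,\frac12+\lambda^2)$ with $\lambda>0$. The solution is $P(t)=\diag(p(t),\frac12+\lambda^2e^{-2t})$, where
\[
\dot p=1+\lambda^2e^{-2t}-p^2,\qquad p(0)=\mu .
\]
Write $p=\dot\psi/\psi$ with $\psi(0)=1$. Then $\psi=c_1I_1(\lambda e^{-t})+c_2K_1(\lambda e^{-t})$, where $I_1$ and $K_1$ are the modified Bessel functions. The Wronskian shows that $c_2$ has the sign of $\mu+\lambda I_1'(\lambda)/I_1(\lambda)$.

The ratio $K_1(\lambda e^{-t})/I_1(\lambda e^{-t})$ increases to infinity. So if $c_2>0$, then $\psi$ stays positive and $p\to1$. If $c_2=0$, then $p\to-1$. If $c_2<0$, then $\psi$ has a zero and $p$ blows up. Therefore
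\[
M\in R_A\iff\mu>-\lambda I_1'(\lambda)/I_1(\lambda).
\]
For $\lambda=1$ the threshold is approximately $-1.2402$.

The threshold is a meromorphic function of $\lambda$ with infinitely many poles, so it is not algebraic. Hence $R_A$ is not semialgebraic. By the Tarski--Seidenberg theorem, no finite system of linear matrix inequalities describes it, even with auxiliary variables.

\section{CONCLUSION}

We have studied the boundary of the region of attraction of the VI flow for SLQ problems. The region is convex, and every global solution outside it lies on its boundary. With one input and one Brownian motion, that boundary can carry any polynomial flow on a sphere. With two inputs, membership in the closure of the region can be undecidable. It remains open whether convergence to $P^*$ itself is decidable, and what the least state dimension for chaos is.

\begin{thebibliography}{99}
\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control}, 6, 1968.
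\bibitem{WZ} G. Wang and H. Zhang, Model-free value iteration algorithm for continuous-time stochastic linear quadratic optimal control problems, arXiv:2203.06547, 2022.
\bibitem{BJ} T. Bian and Z.-P. Jiang, Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design, \emph{Automatica}, 71, 2016.
\bibitem{Willems} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, \emph{IEEE Trans. Automat. Control}, 16, 1971.
\bibitem{Shayman} M. A. Shayman, Phase portrait of the matrix Riccati equation, \emph{SIAM J. Control Optim.}, 24, 1986.
\bibitem{Rami} M. Ait Rami, X. Chen, J. B. Moore and X. Y. Zhou, Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls, \emph{IEEE Trans. Automat. Control}, 46, 2001.
\bibitem{Dragan} V. Dragan, G. Freiling, A. Hochhaus and T. Morozan, A class of nonlinear differential equations on the space of symmetric matrices, \emph{Electron. J. Differential Equations}, No. 96, 2004.
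\bibitem{GQ} S. Gaubert and Z. Qu, The contraction rate in Thompson metric of order-preserving flows on a cone -- application to generalized Riccati equations, arXiv:1206.0448.
\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.}, 54, 2016.
\bibitem{Smale} S. Smale, On the differential equations of species in competition, \emph{J. Math. Biol.}, 3, 1976.
\bibitem{Tao} T. Tao, On the universality of potential well dynamics, \emph{Dyn. Partial Differ. Equ.}, 14, 2017.
\bibitem{TdL} F. Torres de Lizaur, Chaos in the incompressible Euler equation on manifolds of high dimension, arXiv:2104.00647.
\bibitem{CMP} R. Cardona, E. Miranda and D. Peralta-Salas, Turing universality of the incompressible Euler equations and a conjecture of Moore, arXiv:2104.04356.
\bibitem{GBC} D. S. Gra\c{c}a, J. Buescu and M. L. Campagnolo, Boundedness of the domain of definition is undecidable for polynomial ODEs, \emph{Electron. Notes Theor. Comput. Sci.}, 202, 2008.
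\bibitem{GZ} D. S. Gra\c{c}a and N. Zhong, An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable, arXiv:1409.1163.
\bibitem{ZC} W. Zhang and B.-S. Chen, On stabilizability and exact observability of stochastic systems with their applications, \emph{Automatica}, 40, 2004.
\bibitem{Serre} J.-P. Serre, \emph{A Course in Arithmetic}, Springer, 1973.
\bibitem{Choi} M.-D. Choi, Completely positive linear maps on complex matrices, \emph{Linear Algebra Appl.}, 10, 1975.
\bibitem{Tucker} W. Tucker, A rigorous ODE solver and Smale's 14th problem, \emph{Found. Comput. Math.}, 2, 2002.
\bibitem{Mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{Rich} D. Richardson, Some undecidable problems involving elementary functions of a real variable, \emph{J. Symbolic Logic}, 33, 1968.
\end{thebibliography}

\end{document}
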